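# A Short Proof of the Copositive Formula for the Nonsymmetric CP-Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Dür expressed the nonsymmetric cp-rank of a real $n\times n$ matrix through a quadratically constrained problem over the copositive cone. We derive their formula from the expansion of one square, without projection theory or conic duality. The proof applies whenever the factor has at least as many rows as that rank, with the zero matrix given cp-rank zero. Their choice of $\binom{n+1}{2}-4$ rows is large enough for $n\ge4$ by known bounds. We also give an elementary proof that $\lfloor n^2/2\rfloor$ rows suffice for $n\ge2$. This replaces the known bounds for $n\ge7$ and improves them for $n\ge9$. Finally, we give short proofs of their duality theorems and their neighborhood criterion for copositive-plus matrices.

**Keywords** Conic optimization · Completely positive matrices · Nonsymmetric cp-rank · Copositive-plus matrices

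**Mathematics Subject Classification (2010)** 15B48 · 90C22

## 1 Introduction

The cp-rank of a completely positive matrix is the least number of rows in a nonnegative factor of it. Bomze and Dür [3] extended this parameter to all square matrices, by asking how many rows are needed before the error of best approximation stops decreasing. Their Theorem 3.6 computes this number by a continuous optimization problem with a copositivity constraint. They do not single out a main theorem. We take this one, since it concludes their development of duality, projections and cp-rank.

The proof in [3] has four stages:

1. Determine the dual of a symmetric cone in $\mathbb R^{n\times n}$.
2. Characterize projections onto the cone by a variational inequality.
3. Use uniqueness of the projection to identify the nonsymmetric cp-rank with the cp-rank of the projection.
4. Apply a complementarity reformulation of the zero norm, as in [4].

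Moreau's theorem [8] can replace the first two stages, but it leaves the projection and the last two stages in place. We know of no other proof.

In Section 2 we bypass the projection. If one more row does not improve a best approximation, then its symmetrized residual is copositive, and this shows that no number of further rows can help. That observation and a count of zero rows are the whole proof. The perturbations are the usual ones behind Moreau's theorem, applied with a fixed number of rows. Testing optimality with a spare factor is familiar from low-rank semidefinite optimization [1, Proposition 4] and nonnegative tensor approximation [9].

Section 2 is complete on its own. Like [3], it quotes an upper bound on the cp-rank to see that the stated number of rows is large enough. Section 3 shows that for $n\ge7$ this quotation can also be dropped. Section 4 treats the duality and copositive-plus theorems of [3].

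**Notation** We use the Frobenius product and norm, and put $\bar X:=\frac12(X+X^\top)$. The spaces of symmetric and skew-symmetric matrices are $\mathcal S_n$ and $\mathcal W_n$, and $N:=\dim\mathcal S_n=\binom{n+1}{2}$. The all-ones vectors in $\mathbb R^n$ and $\mathbb R^p$ are $e$ and $\bar e$, and $e_i$ is the $i$th unit vector. We write

$$\mathcal{COP}_n:=\{C\in\mathcal S_n: x^\top Cx\ge0\text{ for all }x\in\mathbb R^n_+\},\qquad \mathcal{CP}_n:=\{F^\top F: F\in\mathbb R^{r\times n}_+,\ r\ge0\}.$$

For $Y\in\mathcal{CP}_n$, $\operatorname{cpr}(Y)$ is the least possible $r$, with $\operatorname{cpr}(O)=0$. For $X\in\mathbb R^{n\times n}$ and integers $r\ge0$, let

$$\delta_r(X):=\min_{F\in\mathbb R^{r\times n}_+}\|X-F^\top F\|,\qquad \overline{\operatorname{cpr}}(X):=\min\{r\ge0:\delta_s(X)=\delta_r(X)\text{ for all }s\ge r\}.$$

The first minimum is attained because $\|F\|^2=\operatorname{tr}(F^\top F)$ makes the sublevel sets bounded. The sequence $\delta_r(X)$ is nonincreasing. If $p$ bounds the cp-rank on $\mathcal{CP}_n$, the sequence is constant from $p$ on, so $\overline{\operatorname{cpr}}(X)\le p$.

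By Carathéodory's theorem, $N$ is such a bound. So is

$$p_n:=N-4\qquad(n\ge4). \tag{1}$$

This is [10, Corollary 5.2] for $n\ge5$, and it follows from $\operatorname{cpr}\le4$ on $\mathcal{CP}_4$ [2, Theorem 3.3].

## 2 The Nonsymmetric CP-Rank

Let $Y,D\in\mathcal S_n$ and $C:=Y-\bar X$. Since $\langle X,D\rangle=\langle\bar X,D\rangle$, expanding the square gives

$$\|X-(Y+D)\|^2=\|X-Y\|^2+2\langle C,D\rangle+\|D\|^2. \tag{2}$$

**Theorem 2.1** (cf. [3, Theorem 3.6]) *Let $X\in\mathbb R^{n\times n}$, and let $p\ge\overline{\operatorname{cpr}}(X)$ be a positive integer. Then*

$$\begin{aligned}\overline{\operatorname{cpr}}(X)=p-\max_{u,F,C}\big\{\bar e^\top u:\ &u^\top Fe=0,\ \ F^\top F=C+\bar X,\ \ \langle C,C+\bar X\rangle=0,\\ &u\in[0,1]^p,\ \ F\in\mathbb R^{p\times n}_+,\ \ C\in\mathcal{COP}_n\big\}.\end{aligned} \tag{3}$$

*In particular, if $n\ge4$, then (3) holds for every $X$ with $p=p_n$.*

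**Proof** Put $r:=\overline{\operatorname{cpr}}(X)$ and $\delta_s:=\delta_s(X)$.

*The value $p-r$ is attained.* Let $F\in\mathbb R^{r\times n}_+$ attain $\delta_r$, and put $Y:=F^\top F$ and $C:=Y-\bar X$. Take $D=xx^\top$ with $x\in\mathbb R^n_+$, or $D=\pm Y$. For $0<t<1$ we have $\operatorname{cpr}(Y+tD)\le r+1$, by appending a row to $F$ or rescaling $F$. Since $\delta_{r+1}=\delta_r$, identity (2) gives $2t\langle C,D\rangle+t^2\|D\|^2\ge0$. Dividing by $t$ and letting $t\searrow0$ yields $\langle C,D\rangle\ge0$. Thus $C\in\mathcal{COP}_n$ and $\langle C,Y\rangle=0$. Now append $p-r$ zero rows to $F$, and let $u$ be their indicator vector.

*No larger value is attained.* Let $(u,F,C)$ be feasible, let $F$ have $k$ nonzero rows, and put $Y:=F^\top F$. Every $Z=\sum_i z_iz_i^\top$ with $z_i\in\mathbb R^n_+$ satisfies $\langle C,Z-Y\rangle=\sum_i z_i^\top Cz_i\ge0$. By (2) with $D=Z-Y$, we get $\|X-Z\|\ge\|X-Y\|\ge\delta_k$. Hence $\delta_s\ge\delta_k$ for all $s$, and so $r\le k$. The constraint $u^\top Fe=0$ forces $u_i=0$ at each nonzero row. Therefore $\bar e^\top u\le p-k\le p-r$. □

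For $p=O(n^2)$, problem (3) has $O(n^3)$ continuous variables and $N+2$ equations, besides the bounds on the variables and the conic constraint.

**Remark 2.2** Two conventions left implicit in [3] are necessary for the formula to hold. First, rank zero must be allowed, since the right-hand side of (3) is $0$ for $X=O$. Second, the choice $p=p_n$ requires $n\ge4$. Indeed, $p_1$ and $p_2$ are negative, and $p_3=2<\overline{\operatorname{cpr}}(I_3)$. Theorem 2.1 covers these orders with $p=N$.

The description by projections, which is an input to the proof in [3], now follows as a consequence. So does a simpler description of the rank.

**Corollary 2.3** *Let $X\in\mathbb R^{n\times n}$.*

(a) $\overline{\operatorname{cpr}}(X)$ *is the least $r\ge0$ with $\delta_{r+1}(X)=\delta_r(X)$.*

(b) ([3, Theorem 3.1]) *There is a unique matrix $Y\in\mathcal{CP}_n$ nearest to $X$, and $\operatorname{cpr}(Y)=\overline{\operatorname{cpr}}(X)$.*

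**Proof** The construction of $Y$ and $C$ above uses only $\delta_{r+1}=\delta_r$. For this pair, (2) gives $\|X-Z\|^2\ge\delta_r^2+\|Z-Y\|^2$ for all $Z\in\mathcal{CP}_n$. This proves (a), and shows that $Y$ is the unique nearest point. Hence $\delta_s$ takes its final value exactly when $s\ge\operatorname{cpr}(Y)$, which proves (b). □

## 3 A Bound on the Number of Rows

The proof of (1) in [10] uses extreme copositive matrices and the structure of $\mathcal{COP}_4$ found in [5]. We now obtain a bound from first-order conditions alone.

We use Carathéodory's theorem in the following form: *if the rows of a nonnegative matrix $G$ with $n$ columns are common zeros of $k$ linearly independent quadratic forms, then $\operatorname{cpr}(G^\top G)\le N-k$.* Indeed, the outer products of the rows lie in a subspace of $\mathcal S_n$ of dimension $N-k$.

Applying this count to the forms $x_j(Cx)_j$ is the method of [10, Theorem 5.1]. The additional step here is to produce a matrix $C$ without zero columns. For that we use a determinant penalty of the kind found in minimum-volume nonnegative factorization, see [6].

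**Theorem 3.1** *Let $n\ge2$. Every $A\in\mathcal{CP}_n$ satisfies $\operatorname{cpr}(A)\le m:=\lfloor n^2/2\rfloor$. Hence (3) holds for every $X\in\mathbb R^{n\times n}$ with $p=m$.*

**Proof** Fix $\varepsilon>0$ and minimize

$$\varphi(G,S):=\|A-(GS)^\top GS\|^2+\varepsilon|\det S|$$

over $G\in\mathbb R^{N\times n}_+$ and $S\in\mathbb R^{n\times n}_+$ with $Se=e$. A minimizer exists, because $S$ ranges over a compact set and $\|G\|^2\le\|Ge\|^2=e^\top(GS)^\top GSe$. Let $(G,S)$ be one, and put $Y:=(GS)^\top GS$.

Comparison with a factor of $A$ and $S=I_n$ gives $\|A-Y\|^2\le\varepsilon$. It suffices to prove $\operatorname{cpr}(Y)\le m$. Then $\delta_m(A)^2\le\varepsilon$ for every $\varepsilon>0$, so $\delta_m(A)=0$, and this minimum is attained.

If $Sv=0$ for some $v\ne0$, the rows of $GS$ are zeros of the $n$ independent forms $x_j\,v^\top x$. Then $\operatorname{cpr}(Y)\le N-n\le m$. So assume $\det S\ne0$, and put $C:=S(Y-A)S^\top$. The gradient of $\varphi$ with respect to $G$ is $4GC$, so minimality gives

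$$G_{kj}(GC)_{kj}=0\quad\text{for all }k,j. \tag{4}$$

We claim that $C$ has no zero column. Given $j$, choose $i\ne j$ and let $T_t:=I_n+te_i(e_j-e_i)^\top$ for $0\le t\le1$. This matrix is nonnegative, with $T_te=e$ and $\det T_t=1-t$. So $(G,T_tS)$ is feasible, and

$$\varphi(G,T_tS)=\varphi(GT_t,S)-t\varepsilon|\det S|.$$

The right derivative at $t=0$ is nonnegative. Using (4) for the equality, we obtain

$$0<\varepsilon|\det S|\le4(Ge_i)^\top GC(e_j-e_i)=4(Ge_i)^\top GCe_j.$$

Thus $Ce_j\ne0$, as claimed.

By (4), the rows of $G$ are zeros of the forms $x_j(Cx)_j$, $j=1,\dots,n$. A combination $\sum_j d_jx_j(Cx)_j$ vanishes identically if and only if

$$(d_i+d_j)C_{ij}=0\quad\text{for all }i,j.$$

Consider the graph on $\{1,\dots,n\}$ that joins $i\ne j$ when $C_{ij}\ne0$. On each connected component, one entry of $d$ determines all the others. At an isolated vertex $j$, the claim gives $C_{jj}\ne0$, so $d_j=0$. The solutions $d$ therefore form a space of dimension at most $\lfloor n/2\rfloor$, and at least $\lceil n/2\rceil$ of the forms are independent. As $S$ is nonnegative,

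$$\operatorname{cpr}(Y)\le\operatorname{cpr}(G^\top G)\le N-\lceil n/2\rceil=m.\qquad\square$$

**Remark 3.2** We have $m\le p_n$ for $n\ge7$ and $m<p_n$ for $n\ge9$. So for $n\ge7$, Theorem 2.1 with $p=p_n$ needs no quoted result beyond Carathéodory's theorem. For $n\in\{4,5,6\}$, that particular value of $p$ still relies on (1).

The best general upper bound recorded in Lavi's recent preprint [7] is (1). He proves that the maximal cp-rank is at least $n(n-3)/2-1$ for $n\ge5$. Together with Theorem 3.1, this places its distance from $N$ between $n/2$ and $2n+1$.

## 4 Duality and Copositive-plus Results

The results of this section are not used above. For $\mathcal K\subseteq\mathcal S_n$, let $\mathcal K^*$ be its dual in $\mathcal S_n$, and put $\overline{\mathcal K}:=\{X:\bar X\in\mathcal K\}=\mathcal K+\mathcal W_n$. The superscript $\bar*$ denotes the dual in $\mathbb R^{n\times n}$. The following arguments are standard.

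**Proposition 4.1** ([3, Theorems 2.1, 2.4 and 2.6]) *Let $\emptyset\ne\mathcal K\subseteq\mathcal S_n$.*

(a) $\mathcal K^{\bar*}=\overline{\mathcal K^*}=\mathcal K^*+\mathcal W_n$ *and* $\overline{\mathcal K}^{\,\bar*}=\mathcal K^*$.

(b) *If $\mathcal K$ is a closed convex cone, then $Y\in\mathcal K$ is nearest to $X$ if and only if $C:=Y-\bar X$ satisfies $C\in\mathcal K^*$ and $\langle C,Y\rangle=0$.*

**Proof** (a) The first statement is the identity $\langle X,K\rangle=\langle\bar X,K\rangle$ for $K\in\mathcal K$. For the second, a linear functional is nonnegative on $\mathcal K+\mathcal W_n$ exactly when it vanishes on $\mathcal W_n$ and is nonnegative on $\mathcal K$.

(b) For necessity, use (2) with $D=tZ$, $Z\in\mathcal K$, and with $D=\pm tY$, and let $t\searrow0$. For sufficiency, use $D=Z-Y$. □

Let $H:=\{x:e^\top x=1\}$, $\Delta^n:=H\cap\mathbb R^n_+$ and $q(x):=x^\top Qx$. The matrix $Q$ is *strictly copositive* if $q>0$ on $\Delta^n$. It is *copositive-plus* if $q\ge0$ on $\Delta^n$ and $Qx=0$ at every zero $x\in\Delta^n$ of $q$.

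The next statement sharpens [3, Theorem 4.2]. Its proof is the classical argument that a copositive form with a positive zero is semidefinite, see [5] and also [3, Proposition 4.9].

**Theorem 4.2** *Let $Q\in\mathbb R^{n\times n}$. Then $q\ge0$ on a neighborhood of $\Delta^n$ in $H$ if and only if $\bar Q$ is strictly copositive or positive-semidefinite. In both cases $Q+Q^\top$ is copositive-plus.*

**Proof** Suppose that $q\ge0$ on such a neighborhood. If $q$ has no zero in $\Delta^n$, then $\bar Q$ is strictly copositive. If $x\in\Delta^n$ is a zero, homogeneity gives $q\ge0$ near $x$ in $\mathbb R^n$. So for every $y\in\mathbb R^n$ and small $t>0$,

$$0\le q(x+ty)+q(x-ty)=2t^2q(y),$$

and $\bar Q$ is positive-semidefinite. The converse follows from continuity of $q$. The last assertion is vacuous at zeros in the strictly copositive case. In the other case it holds because a semidefinite form vanishes only on its kernel. □

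This includes [3, Theorem 4.3], which concerns the neighborhoods $U_\delta=\{x\in H:x_i\ge-\delta/n\text{ for all }i\}$ with $\delta>0$.

**Example 4.3** The partial converse in [3, Theorem 4.8] asserts that a copositive-plus sum of a semidefinite and a nonnegative matrix has $q\ge0$ on $U_\delta$ for small $\delta$. This does not hold as stated. The nonnegative matrix

$$Q=\begin{bmatrix}1&2&0\\2&1&0\\0&0&0\end{bmatrix}$$

is copositive-plus, since its only zero in $\Delta^3$ is $e_3$ and $Qe_3=0$. However, $x=[t,-t,1]^\top$ lies in $U_\delta$ for $0<t\le\delta/3$, and $q(x)=-2t^2<0$.
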